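# Relay: Asymptotically Optimal Markov Chain Sampling with Fading-Memory Denoisers in Random-Order Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A State Space Model (SSM) can be certified stable while a diffusion timestep modulates its recurrence, as in MaRK. A stable recurrence also forgets. We determine how much forgetting is affordable when a Markov chain of length $L\to\infty$ is sampled in random order without remasking, with error measured by the fraction of wrong tokens under the best coupling. Suppose the denoiser has memory $w(t)\sqrt L$ at mask rate $t$, with $w$ continuous and positive, followed by an exponential tail of length $o(\sqrt L)$. With many more than $\sqrt L$ steps and one spare token, the optimal error, in the worst case over chains and alphabets, converges to
$$\int_0^1\Big(1-\int_t^1 w(u)^2\,du\Big)_+dt .$$
The lower bound holds for every architecture with this memory. It is attained by Relay, a single certified selective layer. Consequently, at fixed depth and with Lipschitz and input bounds at most $L$, the largest usable stability margin is $\Theta(\log L/\sqrt L)$. At a given gain, and when the frozen error is at most $1/2$, log-space modulation bounded by $\beta_A$ divides the optimal error by exactly $e^{2\beta_A}$. In contrast, the windowed denoiser that minimizes the training loss can fail at every window $o(L)$.

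## 1 Introduction

Omer, Wong and Zhao [1] turn a frozen bidirectional SSM [2] into a masked diffusion model by letting the timestep shift its recurrence. They prove an Affine Quadratic Stability (AQS) certificate with a positive margin $\varepsilon$, and leave long-context generation open. We ask how far this margin can be raised. Stable recurrences have fading memory [3, 4], here of length roughly $W\approx1/\varepsilon$, so the question is how long a coherent sequence a memory of length $W$ can produce.

Earlier work approaches locality in two ways. **Local approximation of the posterior** relates the denoiser's window to the decay of dependence in the data [5, 6, 7]. The guarantees in [5, 6] need such decay, which a general Markov chain lacks. **Communication bounds** limit what local updates can transmit in a given number of rounds [8, 9], and they weaken as the number of rounds grows. When each position is updated once in random order, the standard count of time-increasing paths [10, 11] confines influence to distance $O(W^2)$. That count gives neither the optimal error nor a sampler that uses the available range.

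We supply both. The construction, **Relay**, starts one sample at the center of the sequence and passes it outward through newly revealed tokens. A matching lower bound shows that no denoiser with the same memory does asymptotically better in the worst case. To our knowledge, the error formula and its attainment without mixing assumptions are new.

**Contributions.**

(i) **Exact Error Law:** We find the limiting minimax error over Markov chains for every continuous, positive memory schedule on the scale $\sqrt L$, given many more than $\sqrt L$ steps.

(ii) **Relay Denoiser:** One certified layer and one spare token attain this error. For a source that repeats one symbol from a large alphabet, we also find the exact dependence on the number of steps.

(iii) **Limits on Margin and Modulation:** We obtain the order of the largest margin at fixed depth, and the exact value of bounded recurrence modulation at a given gain.

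(iv) **Separation from Loss Minimization:** For $\sqrt L\ll W\ll L$, we exhibit a chain on $q$ symbols where Relay has vanishing error and the loss-minimizing windowed denoiser has error at least $1-2/q-o(1)$.

## 2 Fading-Memory Foundation

Let $\mathcal V$ be a finite vocabulary and $\mathcal M$ the mask. A denoiser assigns a distribution $p_i(\cdot\mid x,t)$ on $\mathcal V$ to each position $i\in[L]$, input $x\in(\mathcal V\cup\{\mathcal M\})^L$ and timestep $t\in[0,1]$.

The denoiser has **memory** $W(t)\in\mathbb N$ and **tail** $\tau\ge1$ if, whenever $x_j=x'_j$ for all $|j-i|<d$,
$$\mathrm{TV}\big(p_i(\cdot\mid x,t),p_i(\cdot\mid x',t)\big)\le\omega_t(d):=\begin{cases}1,&d\le W(t),\\(1-1/\tau)^{d-W(t)},&d>W(t).\end{cases}\tag{1}$$
When $\tau=1$ we call it **windowed**. Condition (1) does not restrict computation, width, or dependence on $i$ and $t$.

### 2.1 Forgetting via the AQS Margin

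Consider a network of depth $H$ whose initial activation at $j$ embeds $(x_j,j,t)$. Each layer maps activations $z$ to $z'$ by
$$s^{\to}_j=\bar A^{\to}_js^{\to}_{j-1}+b^{\to}_j,\qquad s^{\leftarrow}_j=\bar A^{\leftarrow}_js^{\leftarrow}_{j+1}+b^{\leftarrow}_j,\qquad z'_j=g(z_{j-c},\dots,z_{j+c},s^{\to}_{j-1},s^{\leftarrow}_{j+1}),$$
with zero boundary states. Here $\bar A_j$ and $b_j$ are functions of $z_{j-c},\dots,z_{j+c}$, and the last layer outputs $p_j$. All maps may also depend arbitrarily on $j$ and $t$. This covers selective recurrences, short convolutions and timestep adapters of any geometry.

The network is **certified** with margin $\varepsilon\in(0,1]$ and bound $\Lambda\ge1$ if, on all reachable values,

- $\bar A_j^\top\bar A_j-I\preceq-\varepsilon I$, which is the certificate of [1];
- the initial activations and the vectors $b_j$ have norm at most $\Lambda$;
- the maps $\bar A_j$, $b_j$ and $g$ are $\Lambda$-Lipschitz.

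We use Euclidean and operator norms, the maximum over multiple arguments, and the $\ell^1$ norm for the final output.

**Proposition 2.1 (Certified networks forget).** *A certified network satisfies (1) with*
$$\tau=4/\varepsilon,\qquad W=\big\lceil H(c+1)+16H\varepsilon^{-1}\log(2\Lambda/\varepsilon)\big\rceil .$$

*Proof sketch.* Each layer is Lipschitz in an exponentially weighted norm. This is the usual fading-memory argument [3, 4]; Appendix B.1 gives the details. ∎

## 3 Method

### 3.1 Random-Order Sampling

We use the standard $K$-step reverse process for independent masking [13]. Draw independent uniform reveal times $T_i\in[K]$, and put $t_k=1-(k-1)/K$. At step $k$, the input $x$ shows the tokens with $T_j<k$. Every position with $T_i=k$ independently draws $X_i\sim p_i(\cdot\mid x,t_k)$.

### 3.2 Sampling Objective

For a target law $\mu$ on $[q]^L$, we use the normalized Hamming–Wasserstein distance
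$$\mathrm{err}(p,\mu)=\min_{\text{couplings of }X\text{ with }Y\sim\mu}\ \frac1L\,\mathbb E\,\#\{i:X_i\ne Y_i\}.$$
The vocabulary contains $[q]$ and a spare token $\bot$. Markov chains are first-order and may be inhomogeneous. The **topic source** $\mu_q$ is the chain $Y=(Z,\dots,Z)$ with $Z$ uniform on $[q]$.

Fix a continuous $w:[0,1]\to(0,\infty)$. Our scaling regime is
$$L,K\to\infty,\qquad \frac K{\sqrt L}\to\kappa\in[0,\infty],\qquad \frac{W(t)}{\sqrt L}\to w(t)\ \text{uniformly},\qquad\tau=o(\sqrt L).\tag{S}$$
Define the speed, reach and limiting error by
$$v(t)=\int_0^{w(t)}\kappa\big(1-e^{-u/\kappa}\big)du,\qquad R(t)=\int_t^1v(u)\,du,\qquad \mathcal E(w,\kappa)=\int_0^1\big(1-2R(t)\big)_+dt,$$
with $v=0$ when $\kappa=0$ and $v=w^2/2$ when $\kappa=\infty$.

### 3.3 The Relay Denoiser

Call the tokens in $[q]$ **data tokens**. Set
$$h=\big\lfloor\min(K,\sqrt L)^{1/3}\big\rfloor,\qquad m=\big\lceil K/\sqrt h\big\rceil,\qquad r_k=\min_{k\le k'\le\min(K,k+2m)}W(t_{k'}),$$
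and let $S$ consist of the $h$ central positions.

At step $k$, position $i$ looks within distance $W(t_k)$ for the nearest visible data token on each side. It is **active** in three cases:

- **Seed:** it finds none and $i\in S$.
- **Extension:** it finds one within distance $r_k$.
- **Bridge:** it finds one on both sides.

An active position draws from the conditional law of $Y_i$ under $\mu$, given the at most two tokens it found. If the conditioning has probability zero, it uses any fixed law on $[q]$. An inactive position outputs $\bot$. Relay is windowed, and for constant $W$ it ignores the timestep.

**Proposition 3.1 (One-layer realization).** *For any $\rho(t)\in(0,1)$, Relay is computed exactly by one layer with $c=0$, with $q$ states per direction and diagonal recurrence entries in $(0,1)$. At timestep $t$ the layer is certified with*
$$\varepsilon=1-\rho(t)^2,\qquad\Lambda=\frac4{(1-\rho(t))\,\rho(t)^{W(t)}} .$$

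*Proof sketch.* The state almost resets at each data token and otherwise decays by $\rho(t)$. Its direction records the token and its size records the distance. See Appendix B.5. ∎

## 4 Results and Analysis

### 4.1 Lower Bound

**Proposition 4.1 (Error of any fading denoiser).** *Assume (S) and fix $q\ge2$. Every sequence of denoisers satisfying (1), over any finite vocabularies, obeys*
$$\liminf\mathrm{err}(p,\mu_q)\ge\max\Big\{\mathcal E(w,\kappa)-5q^{-1/6},\ \tfrac12\big(1-q^{-1/2}\big)\mathcal E(w,\kappa)\Big\}.$$

*Proof sketch.* Cut the sequence and run the two sides separately. By timestep $t$, this changes tokens only within distance about $R(t)L$ of the cut. Two independent runs rarely both produce many copies of a uniform topic. Moving the cut across the sequence then confines almost all correct tokens to one space-time cone. Appendices B.2 and B.3 give the proof. ∎

### 4.2 Matching Upper Bound

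**Proposition 4.2 (Error of Relay).** *Assume (S). Relay has error at most $\mathcal E(w,\kappa)+o(1)$ on $\mu_q$. If $\kappa=\infty$, the same bound holds uniformly over all $q$ and all Markov chains on $[q]^L$.*

*Proof sketch.* The data tokens spread from the seed at speed $v$ and fill the region behind them. By the Markov property they form an exact sample, except where two are drawn simultaneously in one gap. These collisions affect $o(L)$ positions when $\kappa=\infty$. Appendix B.4 gives the proof. ∎

Letting $q\to\infty$ in Proposition 4.1 and applying Proposition 4.2 proves the main result.

**Theorem 4.3 (Exact error law).** *Assume (S) with $\kappa=\infty$. Then*
$$\lim_{L\to\infty}\ \sup_{q,\ \mu\text{ Markov}}\ \inf_{p\text{ satisfying }(1)}\mathrm{err}(p,\mu)=\int_0^1\Big(1-\int_t^1w(u)^2du\Big)_+dt .$$
*For constant $w$, the limit is $1-w^2/2$ if $w\le1$ and $1/(2w^2)$ if $w\ge1$.*

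**Analysis of Step Count.** For the topic source as $q\to\infty$, the two propositions match at every $\kappa$. With constant memory and $K\ll W$, information travels about $KW$ positions. It travels $W^2/e$ positions at $K=W$, and $W^2/2$ with unlimited steps. Thus $W$ steps already provide about 74% of the attainable reach.

### 4.3 Margin and Modulation

**Corollary 4.4 (Largest usable margin).** *Fix $\alpha\in(0,1)$, $H$ and $c$, and let $K/\sqrt L\to\infty$. Let $\varepsilon^*$ be the supremum of the margins at which every Markov chain, over every alphabet, is sampled with error at most $\alpha$ by some certified network of depth at most $H$ and bound $\Lambda=L$. Then*
$$\varepsilon^*=\Theta\big(\log L/\sqrt L\big).$$

In [1], modulation replaces a decay factor $e^{-a}$ by $\rho(t)=\exp(-ae^{\delta(t)})$, where $|\delta(t)|\le\beta_A$. To isolate its effect, we keep the gain in front of the decay unchanged.

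**Corollary 4.5 (Value of bounded modulation).** *Let $\delta$ be continuous, and consider all denoisers for which the left side of (1) is at most $\Gamma\rho(t)^d$. Suppose $\Gamma\to\infty$, $\log\Gamma/(a\sqrt L)\to w_0\ge1$ and $K/\sqrt L\to\infty$. The limiting minimax error is $1/(2w_0^2)$ for $\delta\equiv0$. Its minimum over $|\delta|\le\beta_A$ is $e^{-2\beta_A}/(2w_0^2)$, attained whenever $\delta(t)=-\beta_A$ for all $t\ge1-e^{-2\beta_A}/w_0^2$.*

Both corollaries are proved in Appendix B.5.

**Remark on Operator Modulation.** At the cap $\beta_A=1/2$ used in [1], the improvement is a factor of $e$. All of it is earned at the most heavily masked timesteps. Once the cone covers the sequence, the rest of the schedule does not affect the limit.

### 4.4 Comparison with Loss Minimization

The **windowed posterior** predicts $Y_i$ by its conditional law given the visible tokens within distance $W$. It minimizes the masked diffusion loss among windowed denoisers, including under the CART weights of [1, 14]. Indeed, the weights depend only on the timestep and the mask, which are independent of $Y$ (compare [15]).

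Let $\mu_q'$ be the chain that starts uniformly and, at each position, redraws its symbol uniformly with probability $L^{-3}$. It has full support, so the posterior is defined on every partial sequence over $[q]$.

**Proposition 4.6 (The loss minimizer needs linear memory).** *Fix $q$ and let $1\le W=o(L)$. For any number of steps, the windowed posterior satisfies*
$$\liminf\mathrm{err}(p,\mu_q')\ge1-2/q.$$

*Proof sketch.* Many positions see an empty window and start independent topics, and these positions block each other's spread. See Appendix B.6. ∎

If also $W,K\gg\sqrt L$, Proposition 4.2 applies with arbitrarily large constant $w$. Relay then achieves vanishing error on the same source within the same window.

## 5 Conclusion

For Markov chains under random-order unmasking, the asymptotic cost of fading memory is an explicit function of the accumulated squared memory. One certified layer attains it. In the regimes of Section 4.3, the AQS margin can therefore be raised to order $\log L/\sqrt L$ and no further, and bounded modulation improves the optimal error by $e^{2\beta_A}$. Minimizing the denoising loss need not approach these limits.

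## Appendix A: Discussions

### A.1 Scope of Contribution

As in [1], the only global context is the timestep. A shared random context would make the topic source trivial. Left-to-right decoding, confidence-based decoding and remasking also lie outside the lower bound. Certification is uniform over inputs, which for Hydra relies on the floor $\Delta\ge\Delta_{\min}$ assumed in [1]. The results are asymptotic and make no numerical claim about the checkpoint studied there.

### A.2 Limitations and Future Directions

Relay emits $\bot$ deterministically on some inputs, so its denoising loss is infinite. It shows what the architecture can sample, and it gives no likelihood guarantee. For a fixed alphabet, we determine the limiting error only within a constant factor. For finite $\kappa$, attainment is proved only for the topic source. Proposition 4.6 concerns the exact windowed posterior and does not cover every denoiser with nearly optimal loss.

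## Appendix B: Proofs

We first prove the forgetting bound, then a law of large numbers for the information front, and then the results of Sections 3 and 4. "With high probability" means with probability tending to one. We write $\mathcal E=\mathcal E(w,\kappa)$, and $W_{\min},W_{\max}$ for the extremes of $W(t)$.

### B.1 Proof of Forgetting (Proposition 2.1)

Take inputs that agree on $|j-i|<d$, and let $\partial$ denote the difference between the two evaluations. Put $\lambda=1-\varepsilon/4$ and $u_j=\lambda^{d-|j-i|}$, so that $u_{j'}\le\lambda^{-|j-j'|}u_j$. The initial activations satisfy $\|\partial z_j\|\le2\Lambda u_j$.

Suppose a layer's input satisfies $\|\partial z_j\|\le\gamma u_j$ for all $j$. The certificate gives $\|\bar A_j\|\le1-\varepsilon/2$, so all states have norm at most $2\Lambda/\varepsilon$. Hence
$$\|\partial s_j^\to\|\le(1-\varepsilon/2)\|\partial s^\to_{j-1}\|+3\Lambda^2\varepsilon^{-1}\lambda^{-c}\gamma u_j .$$
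Since $\sum_{n\ge0}((1-\varepsilon/2)/\lambda)^n\le4/\varepsilon$, unrolling gives $\|\partial s_j^\to\|\le12\Lambda^2\varepsilon^{-2}\lambda^{-c}\gamma u_j$. The backward states obey the same bound. The layer therefore multiplies $\gamma$ by at most $12\Lambda^3\varepsilon^{-2}\lambda^{-c-1}$.

After $H$ layers, the total variation at $i$ is at most
$$(2\Lambda/\varepsilon)^{4H}\lambda^{d-H(c+1)}\le\lambda^{d-W},$$
because $\lambda^{-1}\ge e^{\varepsilon/4}$. ∎

### B.2 The Speed of the Front

Extend the independent reveal times to all $i\in\mathbb Z$, and add independent uniform marks $\xi_i\in[0,1]$. Define
$$\Psi_k(f)=\max\Big(\{f\}\cup\{i>f:\ T_i=k,\ \xi_i<\omega_{t_k}(i-f)\}\Big).$$
This map is nondecreasing in $f$, because $\omega_{t_k}$ is nonincreasing.

**Lemma B.1 (Front speed).** *Assume (S). Start at a deterministic step $k_0$ and position $f_{k_0}$, and put $f_k=\Psi_k(f_{k-1})$. Then, in probability,*
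$$\max_{k_0\le k\le K}\Big|\frac{f_k-f_{k_0}}L-\int_{1-k/K}^{1-k_0/K}v\Big|\to0 .$$

*Proof.* **One step.** For $1\le\theta\le2$, run independent trials indexed by $d\ge1$, with success probabilities $\theta\omega_{t_k}(d)/K$. Let $J_k(\theta)$ be the largest successful index, or $0$ if there is none.

The trials with $d>W(t_k)$ add at most $(W_{\max}\tau+\tau^2)/K=o(L/K)$ to $\mathbb EJ_k(1)$. Thus, uniformly in $k$,
$$\frac KL\,\mathbb EJ_k(1)=\frac KL\sum_{n=1}^{W(t_k)}\big(1-(1-1/K)^n\big)+o(1)=v(t_k)+o(1).\tag{2}$$
For $0<\kappa<\infty$ the last equality is a Riemann sum. For $\kappa=\infty$ each summand is $(1+o(1))n/K$, and for $\kappa=0$ it suffices to bound each summand by $1$.

A product of nonnegative, nonincreasing affine functions of $\theta$ is convex. Applying this to $\mathbb P(J_k(\theta)<d)$ on $0\le\theta\le2$ gives the first bound below, and summing over trials gives the second:
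$$\mathbb EJ_k(\theta)\le\theta\,\mathbb EJ_k(1),\qquad \mathbb EJ_k(\theta)^2\le\frac2K\sum_dd^2\omega_{t_k}(d)=O(L^{3/2}/K).\tag{3}$$

**One block.** Fix $\eta\in(0,1/2)$ and put $\theta=1/(1-\eta)$. Run the recursion from a deterministic position through at most $\eta K$ consecutive steps. Say that $i$ fires at step $k$ if $i>f_{k-1}$, $T_i=k$ and $\xi_i<\omega_{t_k}(i-f_{k-1})$.

Condition on the firing sets at the earlier steps of this block. This event is an intersection of single-position events. No position beyond $f_{k-1}$ has fired. For each such position, the conditioning excludes a set of values of $(T_i,\xi_i)$ that has probability at most $\eta$ and is disjoint from $\{T_i=k\}$.

The positions $f_{k-1}+d$ therefore fire independently, with probabilities between $\omega_{t_k}(d)/K$ and $\theta\omega_{t_k}(d)/K$. So the displacement over the block lies stochastically between a sum of independent $J_k(1)$ and a sum of independent $J_k(\theta)$. By (3), both sums have variance $O(L^{3/2})$.

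Let $V$ be the integral of $v$ over the block. By (2), (3) and Chebyshev's inequality, the displacement lies in $[(V-\eta^2)L,\ (\theta V+\eta^2)L]$ with high probability.

**All blocks.** Split the steps into $O(1/\eta)$ such blocks. Restart each block at the deterministic position obtained by adding the upper estimates for the preceding blocks, rounded up. With high probability all these runs obey their estimates. By monotonicity, they bound $f_k$ from above at every block end. Restarting at the lower estimates bounds $f_k$ from below. Independence between blocks is not needed.

Since $f_k$ is nondecreasing in $k$, the maximum in the statement is $O(\eta)$ with high probability. Let $\eta\to0$. ∎

### B.3 Proof of the Lower Bound (Proposition 4.1)

For a cut $y\in\{0,\dots,L\}$, the **split run** $\tilde X$ uses the same reveal times as $X$, but masks every input position on the other side of the cut. Its two halves $(T_i,\tilde X_i)_{i\le y}$ and $(T_i,\tilde X_i)_{i>y}$ are independent.

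Fix $\eta>0$ and define
$$A_y^-=\{i\in[L]:y-i>(R(t_{T_i})+\eta)L\},\qquad A_y^+=\{i\in[L]:i-y>(R(t_{T_i})+\eta)L\}.$$
Their sizes are sums of independent indicators. If $y/L\to s$, then in probability
$$\frac{|A_y^-|}L\to\int_0^1(s-R(t)-\eta)_+dt,\qquad\frac{|A_y^+|}L\to\int_0^1(1-s-R(t)-\eta)_+dt.\tag{4}$$

**Lemma B.2 (Splitting).** *For each deterministic cut, the runs can be coupled so that $X=\tilde X$ on $A_y^-\cup A_y^+$ with high probability.*

*Proof.* We use a disagreement coupling in the manner of [12]. When $i$ is revealed, couple its two tokens so that they differ exactly when $\xi_i$ is below the total variation distance between their laws.

Start the front at $f_0=y$. We claim that after step $k$ the runs agree at all revealed positions beyond $f_k$. Suppose this holds after step $k-1$, and let $i>f_{k-1}$ have $T_i=k$. Its two inputs agree beyond $f_{k-1}$, and hence on $|j-i|<i-f_{k-1}$. By (1), a disagreement at $i$ forces $\xi_i<\omega_{t_k}(i-f_{k-1})$, so $i\le f_k$. This proves the claim.

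Lemma B.1 now gives agreement on $A_y^+$. Reflection gives agreement on $A_y^-$. ∎

**Lemma B.3 (Independent lists).** *Let $Z$ be uniform on $[q]$. Let $F,F'$ be random sets of size at most $N$ that are independent of each other, with arbitrary dependence on $Z$. Then $\mathbb P(Z\in F\cap F')\le N/\sqrt q$.*

*Proof.* Put $\pi_z=\mathbb P(z\in F)$ and $\pi_z'=\mathbb P(z\in F')$. By Cauchy–Schwarz, the probability is at most
$$\sum_z\min(1/q,\pi_z\pi'_z)\le\sum_z\sqrt{\pi_z\pi_z'/q}\le N/\sqrt q.\qquad∎$$

*Proof of Proposition 4.1.* Fix an optimal coupling of $X$ with $(Z,\dots,Z)$. Draw $Z$ from its conditional law given $X$, using fresh randomness. The joint law of $(T,X,Z)$ is then the same whichever cut is used in Lemma B.2.

**Large alphabets.** Let $N=\lceil q^{1/6}\rceil$ and $y_n=\lfloor nL/N\rfloor$. Call a set of positions *heavy* if at least $L/N$ of them have $X_i=Z$.

The symbols that occur at least $L/N$ times on the two sides of a split run form independent lists of size at most $N$. By Lemmas B.2 and B.3, the sets $A^-_{y_n}$ and $A^+_{y_n}$ are both heavy with probability at most $N/\sqrt q+o(1)$. The probability that this happens for some $0<n<N$ is at most $2q^{-1/6}+o(1)$.

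Suppose it does not happen. Let $n\le N-1$ be the largest index for which $A^-_{y_n}$ is not heavy. It exists because $A^-_0$ is empty. Then $A^+_{y_{n+1}}$ is not heavy either, since it is empty if $n+1=N$, and otherwise $A^-_{y_{n+1}}$ is heavy.

These two sets are disjoint and together contain fewer than $2L/N$ correct tokens. By (4) and the inequality $a_++b_+\ge(a+b)_+$, their total size is at least $(\mathcal E-1/N-2\eta-o(1))L$ with high probability. Hence
$$\liminf\mathrm{err}(p,\mu_q)\ge\mathcal E-3/N-2q^{-1/6}-2\eta\ge\mathcal E-5q^{-1/6}-2\eta .$$

**Every alphabet.** Take $y=\lfloor L/2\rfloor$ and $\eta<\mathcal E/2$. By (4), each of $A_y^\pm$ has size at least $(\mathcal E/2-\eta-o(1))L$ with high probability. Choose one position uniformly from each. Their tokens in the split run are independent.

By Lemmas B.2 and B.3 with $N=1$, both chosen positions are correct in $X$ with probability at most $q^{-1/2}+o(1)$. The expected error fractions in the two sets thus sum to at least $1-q^{-1/2}-o(1)$, and
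$$\liminf\mathrm{err}(p,\mu_q)\ge(1-q^{-1/2})(\mathcal E/2-\eta).$$
Let $\eta\to0$ in both bounds. ∎

### B.4 Proof of the Upper Bound (Proposition 4.2)

Which positions are active depends only on $T$. At any stage, the **hull** is the smallest interval containing the data tokens. An **inner gap** is an open interval between consecutive data tokens, and the two **outer gaps** lie beyond the hull.

Divide the steps into consecutive blocks of $m$. Let $\mathcal G$ be the event that

1. the reveal times in $S$ are distinct;
2. the smallest of them is at most $m$;
3. every $W_{\min}$ consecutive positions contain a reveal in every complete block.

Then
$$\mathbb P(\mathcal G^c)\le h^2/K+e^{-\sqrt h}+L\sqrt h\,e^{-W_{\min}/\sqrt h}=o(1).$$
For large $L$ we have $h\le W_{\min}$, so on $\mathcal G$ there is exactly one seed.

**Lemma B.4 (Coverage).** *On $\mathcal G$, just before each step $k$, consecutive data tokens are at distance at most $W(t_k)$. In particular, every position revealed in an inner gap is active and finds both endpoints. The expected fraction of inactive positions is at most $\mathcal E+o(1)$.*

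*Proof.* Suppose the distance bound first fails before step $k$, at a gap $(a,b)$. The hull begins as one point, and its ends have never been strictly inside $(a,b)$. So an extension at some step $k'<k$ crossed the whole gap, and $b-a\le r_{k'}$.

If $k\le k'+2m$, then $r_{k'}\le W(t_k)$, a contradiction. Otherwise a complete block lies strictly between $k'$ and $k$. The gap contains at least $W_{\min}$ positions, so one of them was revealed during that block. The distance bound still held then, so this position was active. This contradicts the definition of a gap.

Let $F_k$ be the right end of the hull after step $k$. While $F_{k-1}\le L-W_{\max}$, we have $F_k=\Psi_k(F_{k-1})$, where $\Psi_k$ uses window $r_k$ and $\tau=1$. These windows satisfy (S), since $m=o(K)$ and $w$ is uniformly continuous. Start a comparison front at $f_m=\min S$. Monotonicity gives
$$F_k\ge\min(f_k,L-W_{\max})\qquad(k\ge m).$$
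The left end is symmetric.

Fix $\eta>0$. By Lemma B.1, with high probability every position with $|i-L/2|<(R(t_{T_i})-\eta)L$ is inside the hull when revealed, apart from $O(W_{\max})$ positions at the ends. The expected inactive fraction is therefore at most
$$\int_0^1(1-2R(t)+2\eta)_+dt+o(1).$$
Let $\eta\to0$. ∎

For $\mu_q$, on $\mathcal G$ every data token equals the uniform symbol of the seed. This proves the first claim of Proposition 4.2.

Now let $\kappa=\infty$. Fix $\eta\in(0,1)$ and consider only the steps up to $K'=\lfloor(1-\eta)K\rfloor$. After the seed, a **collision** occurs when two or more active positions in one gap are revealed at the same step. An inner collision **spoils** the whole gap. An outer collision spoils the open interval between the old and new ends of the hull on that side.

**Lemma B.5 (Exactness).** *Given any $T\in\mathcal G$, the tokens at unspoiled active positions revealed by step $K'$ have the corresponding marginal law of $\mu$.*

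*Proof.* A spoiled interval contains no data token before its collision, and has data tokens at both endpoints afterwards. Any position that finds a token inside it must therefore lie inside it. So unspoiled positions find only unspoiled tokens.

By Lemma B.4, these are their nearest earlier data tokens on every side where one exists. Moreover, unspoiled active positions revealed together lie in different gaps.

Given a Markov chain's values at a set of positions, its values in different gaps are independent, and each depends only on its gap's endpoints. Relay uses exactly these conditional laws. Induction over the steps, starting from the seed, completes the proof. ∎

**Lemma B.6 (Few spoiled positions).** *The expected number of positions spoiled on $\mathcal G$ by step $K'$ is $o(L)$.*

*Proof.* **Outer collisions.** At each step up to $K'$, the masked positions are revealed independently, each with conditional probability at most $1/(\eta K)$. A collision on a given side has probability at most $(W_{\max}/(\eta K))^2$ and spoils at most $W_{\max}$ positions. The expected total is at most $2W_{\max}^3/(\eta^2K)=o(L)$.

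**Inner collisions.** Fix a position $j$. Condition on the reveals up to the first step $\sigma\le K'$ after which the hull contains $j$. If there is no such step, or if $j$ then holds a data token, no inner collision up to step $K'$ spoils it. Otherwise $j$ lies in a gap with at most $W_{\max}$ positions. The masked positions of that gap have independent uniform times among the remaining $K_\sigma\ge\eta K$ steps.

On $\mathcal G$, a later inner collision can spoil $j$ only if two of these masked positions $i,i'$ have the same time, and none in the smallest interval containing $i,i',j$ has an earlier time. If this interval contains $n$ masked positions, that event has probability
$$\sum_{l=0}^{K_\sigma-1}K_\sigma^{-2}(1-l/K_\sigma)^{n-2}\le\frac1{K_\sigma}\Big(\frac1{n-1}+\frac1{K_\sigma}\Big)\le\frac2{\eta K(n-1)},$$
since $n\le W_{\max}\le\eta K$ for large $L$.

For each $n$ there are at most $3n$ pairs: at most $n$ whose span contains $j$, and at most $n$ on either side. Summing over $2\le n\le W_{\max}$ bounds the probability by $12W_{\max}/(\eta K)=o(1)$. ∎

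Given $T\in\mathcal G$, extend the tokens of Lemma B.5 to a sample $Y\sim\mu$. Off $\mathcal G$, draw $Y$ independently. On $\mathcal G$, errors occur only at positions that are inactive, spoiled, or revealed after $K'$. Hence
$$\mathrm{err}(p,\mu)\le\mathcal E+\eta+o(1).$$
No estimate depends on $q$ or $\mu$. Letting $\eta\to0$ proves Proposition 4.2. ∎

### B.5 Proofs of the Realization and the Corollaries

*Proof of Proposition 3.1.* Fix $t$ and put $\gamma=(1-\rho)\rho^W$. Use one-hot embeddings. In both directions, take
$$(\bar A,b)=\begin{cases}\big((\gamma/8)I,\ e_z\big)&\text{at a data token }z,\\(\rho I,\ 0)&\text{elsewhere.}\end{cases}$$
The margin is $1-\rho^2$, and all states have norm at most $2$.

If the nearest data token to the left of $i$ is $z$, at distance $d$, then $s^\to_{i-1}$ is within $\gamma/4$ of $\rho^{d-1}e_z$. If there is none, the state is zero. A point $\rho^{d-1}e_z$ with $d\le W$ is at distance at least $\gamma$ from zero and from every other point $\rho^{d'-1}e_{z'}$.

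Thus two inputs on which Relay's leftward search has different outcomes give forward states at least $\gamma/2$ apart. The same holds for the backward states. Relay's output is therefore a function of the two states and $(i,t)$, and is $(4/\gamma)$-Lipschitz into $\ell^1$ on reachable values. The maps $\bar A$ and $b$ are $1$-Lipschitz. ∎

*Proof of Corollary 4.4.* Choose a constant $w\ge1$ with $1/(2w^2)<\alpha$. Set $W=\lceil w\sqrt L\rceil$ and $\rho^W=L^{-1/4}$. For large $L$, Propositions 3.1 and 4.2 give error at most $\alpha$, with
$$\varepsilon\sim\frac{\log L}{2w\sqrt L},\qquad\Lambda=O(L^{3/4})\le L .$$

Conversely, suppose $\varepsilon\ge C\log L/\sqrt L$. For large $L$, Proposition 2.1 gives memory at most $\lceil33H\sqrt L/C\rceil$ and tail $o(\sqrt L)$. For $C\ge33H$, Proposition 4.1 bounds the limiting error on $\mu_q$ from below by
$$1-\tfrac12(33H/C)^2-5q^{-1/6}.$$
This exceeds $\alpha$ when $C$ and $q$ are large constants. ∎

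*Proof of Corollary 4.5.* Put $U(t)=e^{-\delta(t)}\log\Gamma/a$, so that $\Gamma\rho(t)^d=\rho(t)^{d-U(t)}$. The class contains all windowed denoisers with memory $\lfloor U(t)\rfloor$. Each of its members satisfies (1) with memory $\lceil U(t)\rceil$ and tail $1+e^{\beta_A}/a=o(\sqrt L)$.

Theorem 4.3 therefore applies with $w=w_0e^{-\delta}$. Its limit is nonincreasing in $w$, so it is smallest at $w\equiv w_0e^{\beta_A}$. If $w$ takes this value on $[1-e^{-2\beta_A}/w_0^2,\,1]$, the integrand vanishes at all smaller $t$, whatever the rest of the schedule. ∎

### B.6 Proof of the Loss Separation (Proposition 4.6)

Call $i$ **isolated** if $T_i\le T_j$ for all $|j-i|\le W$. Given $T$, the isolated positions see empty windows and draw independent uniform symbols.

Every other position conditions on its nearest visible token on one or both sides. Over distance $n$, the chain redraws with probability $\gamma_n=1-(1-L^{-3})^n\le L^{-2}$. With one neighbor, the position fails to copy it with probability at most $L^{-2}$. With two neighbors at distances $n,n'$, it copies neither with probability at most
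$$\frac{q\,(\gamma_n/q)(\gamma_{n'}/q)}{\gamma_{n+n'}/q}\le L^{-2}.$$
So with high probability every non-isolated position copies one of these neighbors.

If $i$ copies $j$, no isolated position $l$ lies strictly between them. Otherwise $T_l\le T_j<T_i$, and $l$ would be a nearer visible token. Following the copies backwards shows that every position carries the symbol of the nearest isolated position on its left or on its right.

Partition the sequence into blocks of $3W$ positions. Independently for each complete block, the smallest reveal time is attained in the middle third with probability at least $1/3$, and this produces an isolated position. Since $W=o(L)$, the longest stretch without an isolated position is $o(L)$ in probability.

For isolated $j$, let $\ell_j$ count the positions strictly between its two isolated neighbors, using $0$ and $L+1$ at the ends. Then $\sum_j\ell_j\le2L$, and $\max_j\ell_j=o(L)$ in probability. With high probability, each symbol $z$ occurs at most $\sum_j\ell_j\mathbf 1[X_j=z]$ times. Given $T$, this sum has mean at most $2L/q$ and variance at most $2L\max_j\ell_j$.

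By Chebyshev's inequality, every symbol has frequency at most $2/q+o(1)$ with high probability. A sample from $\mu_q'$ is constant with probability at least $1-L^{-2}$. Every coupling therefore has error at least $1-2/q-o(1)$. ∎
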